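# The Price of Sparsity in Covariance Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse covariance neural networks (S-VNNs) filter signals on a pruned sample covariance matrix. For $t$ samples of a spiked covariance with $c_0$-sparse spikes, the known error bounds scale at best as $c_0/\sqrt t$, whereas the unpruned data allow $\sqrt{c_0/t}$. We determine how much of this loss is caused by the pruning itself. If magnitude pruning leaves average degree $d$ on $N$ nodes, then every subsequent computation, however costly, has at least the error associated with $\min\{t,\ t/c_0+d+dt/N\}$ samples, up to logarithms. We construct sparsifiers that attain this bound. For hard and soft thresholding in high dimension, we prove an abrupt transition. When $d\le t^{1-\epsilon}$, no processing improves on the rate $c_0\sqrt{\log N/t}$. When $d$ exceeds a constant multiple of $t\log N$, the surviving entries determine the entire sample covariance, even if all of them are spurious. The lower bounds need no computational hardness assumption.

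## I. Introduction

Covariance neural networks (VNNs) are graph neural networks whose graph is a sample covariance matrix [2], [3]. Cavallo, Gao and Isufi [1] prune this matrix by thresholding or random sampling, and they bound the distance between the resulting filters and those on the true covariance. In the sparse spiked model, their bound for a $P$-Lipschitz filter has order $PNc_0\sqrt{\log N/t}$ [1, Thm. 4].

The factor $N$ is easy to remove (Lemma 1). The factor $c_0$ is the real question, because the full data permit $\sqrt{c_0}$ in its place [7]. A better threshold or a deeper network might close this gap. Alternatively, the information might be lost once the entries are dropped.

Counting the surviving true edges does not decide the matter. The entries of a sample covariance are dependent, the mask depends on their values, and the retained weights are exact real numbers. An edge between two uncorrelated nodes can therefore carry information about an edge that was removed.

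Our contributions are as follows.

**(C1) Lower bound.** We bound from below the error of every procedure that sees the samples only through a magnitude-pruned covariance, for all sample sizes and edge budgets (Thm. 1).

**(C2) Optimal sparsifiers.** We match this bound up to logarithmic factors, which determines the trade-off between sparsity and stability in the spiked model (Thm. 2).

**(C3) Transition for thresholding.** We show that thresholding loses no information slightly above $d=t$ (Thm. 3). Slightly below, when $N$ is a large power of $t$, the rate of [1] without its factor $N$ is optimal up to a constant (Thm. 4).

Section II states the problem. Sections III and IV treat generic sparsifiers and thresholding, and Section V discusses related work. All proofs are in the appendices.

## II. Preliminaries

We write $\ell=\log N$ and assume that $N$ is large. The letters $A$ and $\kappa$ denote large and small positive constants. These, and the constants hidden in $\lesssim$, may depend on the fixed rank $r$.

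### A. Covariance Filters

Let $2\le c_0\le N/(2r)$. The spiked class $\mathcal C$ consists of the matrices
$$C=I+\sum_{q=1}^r\beta_qv_qv_q^\top,\qquad 0\le\beta_q\le1,$$
where the $v_q$ are orthonormal and have at most $c_0$ nonzero entries each. A unit vector is *flat of size $k$* if it has $k$ nonzero entries, all equal to $\pm k^{-1/2}$. Our lower bounds use a single flat spike of size $c_0$, so they also hold under the minimum-magnitude condition of [1].

We observe $t$ independent samples from $\mathcal N(0,C)$. The *record* $z_i\in\mathbb R^t$ lists the values at node $i$, and the sample covariance $\hat C$ has entries $\hat c_{ij}=\langle z_i,z_j\rangle/t$. A covariance filter with frequency response $h$ maps a signal $x$ to $h(C)x$.

**Lemma 1.** *Let $C\in\mathcal C$, let $C'$ be symmetric, and let $h$ be $P$-Lipschitz on an interval containing both spectra. Then $\|h(C')-h(C)\|\le P\sqrt{r+1}\,\|C'-C\|$.*

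This is an elementary case of a bound of Aleksandrov and Peller [10]. Together with [4], [6], it removes the factor $N$ from [1, Thm. 4].

### B. Sparsifiers and Decoders

**Definition 1 (Magnitude sparsifier).** A magnitude sparsifier is a symmetric array of thresholds $\tau_{ij}\in[0,\infty]$, possibly random but independent of the samples. Its output $\bar C$ keeps the diagonal of $\hat C$ and has off-diagonal entries
$$\bar c_{ij}=\hat c_{ij}\,\mathbf 1\{|\hat c_{ij}|\ge\tau_{ij}/\sqrt t\}.$$
Its *degree* is the expected number of nonzero off-diagonal entries, divided by $N$, when $C=I$.

**Definition 2 (Decoder).** A decoder is any measurable map $\Psi(\bar C,(\tau_{ij}),x)$ with values in $\mathbb R^N$.

These definitions cover the following schemes of [1].

- Hard and soft thresholding are functions of $\bar C$ with $\tau_{ij}=\tau$.
- Stochastic sparsification with prescribed probabilities has $\tau_{ij}\in\{0,\infty\}$. Several independent masks can be replaced by their union.
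- The absolute-value rule keeps an entry when $|\hat c_{ij}|\ge U_{ij}\max_l\hat c_{ll}$, with $U_{ij}$ uniform on $[0,1]$. With high probability, it can be computed from the sparsifier $\tau_{ij}=\sqrt t\,U_{ij}/2$.

The ranked-value rule is covered only if empirical ranks are replaced by quantiles of a fixed distribution. Decoders include S-VNNs of any order, width and depth, provided that the samples enter only through $\bar C$.

## III. Generic Sparsifiers

For $1\le d\le N$, define the effective sample size and its error rate by
$$t_d=\min\Big\{t,\ \frac t{c_0}+d+\frac{dt}N\Big\},\qquad \mathcal E_d=\min\Big\{1,\sqrt{\frac{c_0}{t_d}}\Big\}.$$

### A. Lower Bound

**Theorem 1.** *Consider a magnitude sparsifier of degree at most $d$, and let $0<\beta\le\kappa\ell^{-2}\mathcal E_d$. For every response $h$ and every decoder $\Psi$, there are a unit signal $x$ and a flat vector $v$ of size $c_0$ such that, for $C=I+\beta vv^\top$,*
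$$\mathbb E\|\Psi-h(C)x\|\ge\tfrac19\,|h(1+\beta)-h(1)|.$$

In particular, the filter $h(\lambda)=P\lambda$ forces an error of order at least $P\ell^{-2}\mathcal E_d$. The proof moves one record along a vector field that leaves all its retained entries unchanged, and shows that the mask barely detects this motion.

### B. Optimal Sparsifiers

Two designs suffice to match Theorem 1.

**Hubs.** Keep every entry in $\lfloor\min\{d/2,t\}\rfloor$ fixed rows and the corresponding columns.

**Thresholding with sampling.** Keep every entry of magnitude at least $A\sqrt{\ell/t}$, and keep each other entry with probability $d/(2N)$.

**Theorem 2.** *For one of these sparsifiers, which has degree at most $d$, there is an estimator $C'$ computed from $\bar C$ with the following property. For every $C\in\mathcal C$, with probability $1-O(1/N)$, all responses $h$ that are $P$-Lipschitz on $[1,2]$ satisfy*
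$$\|h(C')-h(C)\|\lesssim P\ell^{5/2}\mathcal E_d.$$

Let $\nu=\min\{t,N\}$ be the rank of $\hat C$. Theorems 1 and 2 give three regimes.

| Degree | Optimal error for $P=1$, up to logarithms and capped at 1 |
|---|---|
| $d\le\nu/c_0$ | $c_0/\sqrt t$ |
| $\nu/c_0\le d\le\nu$ | $\sqrt{\nu/d}\,\sqrt{c_0/t}$ |
| $d\ge\nu$ | $\sqrt{c_0/t}$ |

*Comparison with S-VNNs.* In the first regime, the dependence on $c_0$ and $t$ in [1, Thm. 4] cannot be improved by changing the thresholds or the architecture. In the setting $t\gtrsim N$ of [1], this regime extends to degrees of order $N/c_0$.

**Computational complexity.** A dense shift costs $O(N\nu)$, using the data matrix when $t<N$. A shift on a graph of degree $d$ costs $O(Nd)$. Thus a speed-up by a factor $\nu/d\in[1,c_0]$ multiplies the best possible error by $\sqrt{\nu/d}$, up to logarithms.

## IV. Hard and Soft Thresholding

We now take one threshold $\tau_{ij}=\tau$ and let $d$ be its degree. In high dimension, this sparsifier skips the middle regime of the table.

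### A. Above the Transition

**Theorem 3.** *Suppose that $t\ge A\ell^3$ and $d\ge At\ell$. For every $C\in\mathcal C$, with probability $1-O(1/N)$, the matrix $\hat C$ is the only positive semidefinite matrix of rank at most $t$ that agrees with the nonzero entries of $\bar C$. Consequently, some estimator $C'$ computed from $\bar C$ satisfies, with probability $1-O(1/N)$,*
$$\|h(C')-h(C)\|\lesssim P\sqrt{c_0\ell/t}\quad\text{for all $P$-Lipschitz $h$}.$$

The same holds for soft thresholding, since the shrinkage can be undone.

### B. Below the Transition

**Theorem 4.** *Fix $\epsilon\in(0,1/2]$. Let $t\to\infty$ with $c_0\le t$, $N\ge t^{A/\epsilon}$ and $\ell=O(\log t)$, and suppose that $d\le t^{1-\epsilon}$. There are $C,C'\in\mathcal C$, each with one flat spike on the same support, and a unit signal $x$ such that*
$$\|Cx-C'x\|\gtrsim\min\{1,\ c_0\sqrt{\ell/t}\},$$
*while the laws of $\bar C$ under $C$ and $C'$ have total variation distance $o(1)$.*

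Hence no decoder improves on the thresholding rate, including its logarithm, even when it knows the support.

*Comparison with generic sparsifiers.* In the setting of Theorem 4, hubs are polynomially more accurate than thresholding whenever $d$ is polynomially larger than both $c_0$ and $t/c_0$.

**Remark 1 (More samples can hurt).** Let $d=c_0^{1.2}$, and let $N$ be a sufficiently large fixed power of $c_0$. With $t=c_0^{1.1}$, Theorem 3 gives a vanishing error. For a flat spike, this happens although no true edge survives, by the estimate at the start of Appendix E. With $t=c_0^{1.5}$, Theorem 4 shows that every decoder has error bounded away from zero.

## V. Related Works

*Sparse covariance estimation.* Thresholding is analyzed in [4]–[6]. Its rate is minimax over all row-sparse covariances [8], but not over the spiked class [7]. The usual explanation of this gap assumes the hardness of planted clique [9] and concerns efficient algorithms. Theorems 1 and 4 concern the information in the pruned matrix, and they hold for all algorithms.

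*Estimation under information constraints.* Lower bounds for correlation estimation under memory or communication limits appear in [11]–[13]. Bounding the Fisher information of a compressed observation, as we do, is the approach of [14]. These works count bits sent by parties that hold separate samples or features. Here each retained entry is an exact real number that depends on two records.

*Random geometric graphs.* A thresholded covariance is a weighted random geometric graph. Such graphs, and masked Wishart matrices, are compared with independent-edge models in [15]–[17]. Triangles are expected to rule out that comparison for $t\ll d^3$, whereas Theorem 4 reaches $d=t^{1-\epsilon}$. Its proof builds on the tree analysis that Liu, Mohanty, Schramm and Yang [16] developed for unweighted graphs of constant degree, and on information contraction along trees [18]. Mao and Zhang [19] show that an unweighted graph cannot reveal all latent inner products accurately when $t\gtrsim d\log(N/d)$. Theorem 4 allows exact weights and rules out even a test between two covariances.

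*Completion and sampling.* Theorem 3 uses Connelly's stress argument [20], [21], its matrix completion form [22], and the rigid partitions of [23]. What we add is their application to a mask chosen by the entries themselves. The designs in Theorem 2 come from Nyström approximation [24] and entrywise sampling [25].

## VI. Conclusion

We determined, up to logarithms, the best filter accuracy that a magnitude-pruned spiked covariance permits. We also showed that, in high dimension, thresholding passes from the rate $c_0/\sqrt t$ to no loss near $d=t$. The estimators in Theorems 2 and 3 use exhaustive search, and we do not claim that an efficient S-VNN attains their rates. It remains open whether Theorem 4 holds when $N$ is only moderately larger than $t$.

## Appendix A. Standard Estimates and Proof of Lemma 1

**(F1)** Let $\hat\Sigma$ be the sample covariance of $m\ge n\ell$ samples from an $n$-dimensional $\mathcal N(0,\Sigma)$ with $\|\Sigma\|\le4$. Then $\|\hat\Sigma-\Sigma\|\lesssim\sqrt{n\ell/m}$ with probability at least $1-N^{-20n}$ [26, Thm. 4.6.1]. This permits a union bound over all sets of $n$ nodes. By the same theorem, $o(t)$ independent uniform unit vectors in $\mathbb R^t$ have Gram matrix $\succeq I/2$ with probability $1-e^{-\Omega(t)}$.

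**(F2)** Let $Q(\tau)=\mathbb P(|\mathcal N(0,1)|\ge\tau)$. For fixed $B$,
$$Q\Big(\frac{\tau-B\ell^{-1/2}}{1+B/\ell}\Big)\lesssim Q(\tau)+N^{-20}.$$
This follows from Mills' ratio for $\tau\le7\sqrt\ell$, and from the Gaussian tail bound otherwise. When $C=I$, an entry with threshold $\tau$ is kept with probability $p(\tau)=\mathbb E\,Q(\tau\sqrt t/\|z_1\|)$. Therefore $p(\tau)\gtrsim Q(\tau)$, and $p(\tau)\lesssim Q(\tau)+N^{-20}$ if $t\ge\ell^3$.

**(F3)** If $y$ is uniform on the unit sphere of $\mathbb R^t$ and $e$ is a unit vector, then $\mathbb P(|\langle y,e\rangle|\ge a)\le2e^{-ta^2/2}$.

*Proof of Lemma 1.* If $Cy=\lambda y$, then
$$\|(h(C')-h(C))y\|=\|(h(C')-h(\lambda))y\|\le P\|(C'-\lambda)y\|\le P\|C'-C\|\,\|y\|.$$
Split a signal over the at most $r+1$ eigenspaces of $C$ and apply Cauchy–Schwarz. ∎

## Appendix B. Proof of Theorem 1

### A. Censored Measurements

**Lemma 2.** *Let $t\ge\ell^4$, $n\le N$ and $n_0\asymp t/\ell$. Let $u_1,\dots,u_n,m\in\mathbb R^t$ with $\mu=\|m\|\le\sqrt t$, and assume that*

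1. *any $n_0$ or fewer of the $u_i$ have Gram eigenvalues in $[1/2,5]$;*
2. *$\|u_i\|^2\le1+1/\ell$ and $|\langle u_i,m\rangle|\le\ell^{-1/2}$ for all $i$.*

*Draw $z\sim\mathcal N(\pm m,I)$, and observe $\|z\|$ and all $\langle u_i,z\rangle\mathbf 1\{|\langle u_i,z\rangle|\ge\tau_i\}$. With $q_i=Q(\tau_i)+N^{-10}$, the total variation distance between the two laws of the observation satisfies*
$$\mathrm{TV}^2\lesssim\ell^3\Big[\sum_iq_i\langle u_i,m\rangle^2+\frac{\mu^2}t\Big(\ell+\mu^2+\ell\sum_iq_i\Big)+\frac{1+\mu^2}{N^{9}}\Big].\tag{1}$$

*Proof.* Discard the indices with $\tau_i=\infty$. We interpolate through $z\sim\mathcal N(\vartheta m,I)$ with $\vartheta\in[-1,1]$.

**Smoothing the mask.** Put $\Lambda=20\ell^{3/2}$. Given $z$, draw independent bits $M_{i\sigma}$, for $\sigma=\pm1$, with means
$$\pi_{i\sigma}=\big[1+\exp\big(-\Lambda(\sigma\langle u_i,z\rangle-\tau_i)-10\ell\big)\big]^{-1}.$$
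Let $J$ be the set of indices with a nonzero bit, and let
$$O=\big(M,\ \|z\|,\ (\langle u_i,z\rangle)_{i\in J}\big).$$
An index above its threshold is missing from $J$ with probability at most $N^{-10}$. Thus $O$ determines the original observation except with probability $N^{-9}$, and it suffices to treat $O$.

Put $\pi_i=\pi_{i+}+\pi_{i-}$. If $|\langle u_i,z\rangle|<\tau_i-\ell^{-1/2}$, then $\pi_i\le2N^{-10}$. Assumption 2 and (F2) therefore give
$$\mathbb P(i\in J)\le\mathbb E\pi_i\lesssim q_i.\tag{2}$$

Write the joint density of $(M,z)$ as $e^{-U_M(z)}$. Then
$$\nabla U_M=z-\vartheta m-G,\qquad G=\Lambda\sum_{i,\sigma}\sigma(M_{i\sigma}-\pi_{i\sigma})u_i,$$
$$\nabla^2U_M\preceq I+\Lambda^2\sum_i\pi_iu_iu_i^\top.$$
Sort the $\pi_i$ in decreasing order and split them into blocks of size $n_0$. The maximum of each block is at most the mean of the preceding one. By assumption 1,
$$\|\nabla^2U_M\|\lesssim\Lambda^2\Big(1+\frac\ell t\sum_i\pi_i\Big).\tag{3}$$

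**Integration by parts.** For a polynomial vector field $W$, set $\delta W=\langle W,\nabla U_M\rangle-\operatorname{div}W$. Integrating by parts once and twice, respectively, gives
$$\int f\,\delta W\,e^{-U_M}=\int\langle\nabla f,W\rangle e^{-U_M},$$
$$\int(\delta W)^2e^{-U_M}=\int\big(W^\top\nabla^2U_MW+\operatorname{tr}[(\nabla W)^2]\big)e^{-U_M}.\tag{4}$$

If $|J|>n_0$, put $V=0$. Otherwise, let $\Pi$ project onto the orthogonal complement of $\{u_i:i\in J\}$, write $m_\perp=\Pi m$ and $z_\perp=\Pi z$, and put
$$V=\frac{\|z_\perp\|^2m_\perp-\langle m_\perp,z\rangle z_\perp}t.$$
This field is orthogonal to $z$ and to every $u_i$ with $i\in J$. Hence $\mathbb E[f(O)\,\delta V]=0$ for smooth compactly supported $f$, and so for all bounded measurable $f$. With $W=m-V$, we obtain
$$\frac d{d\vartheta}\mathbb Ef(O)=\mathbb E\big[f(O)\langle m,z-\vartheta m\rangle\big]=\mathbb E\big[f(O)(\delta W+\langle m,G\rangle)\big].$$
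It remains to bound $\mathbb E\langle m,G\rangle^2$ and $\mathbb E(\delta W)^2$ by the right side of (1), uniformly in $\vartheta$.

**First term.** Given $z$, the summands of $G$ are independent and centered. By (2),
$$\mathbb E\langle m,G\rangle^2\lesssim\Lambda^2\sum_iq_i\langle u_i,m\rangle^2.$$

**Second term.** With probability at least $1-N^{-20}$,
$$\big|\|z\|^2-t\big|\lesssim\sqrt{t\ell}+\mu^2,\qquad|\langle m,z\rangle|\lesssim\mu^2+\mu\sqrt\ell,\qquad\max_i|\langle u_i,z\rangle|\lesssim\sqrt\ell.$$
Work on this event, and first suppose that $|J|\le n_0$. Then
$$W=(m-m_\perp)+\Big(1-\frac{\|z_\perp\|^2}t\Big)m_\perp+\frac{\langle m_\perp,z\rangle}tz_\perp,$$
$$t\,\nabla W=-2m_\perp z_\perp^\top+z_\perp m_\perp^\top+\langle m_\perp,z\rangle\Pi.$$
Assumption 1 gives $\|m-m_\perp\|^2\le2\sum_{i\in J}\langle u_i,m\rangle^2$ and $\|z-z_\perp\|^2\lesssim|J|\ell$. Consequently,
$$\Big(1-\frac{\|z_\perp\|^2}t\Big)^2\lesssim\frac{\ell+\mu^2+|J|\ell}t,\qquad\frac{\langle m_\perp,z\rangle^2}t\lesssim\frac{\mu^2(\mu^2+\ell)}t+\|m-m_\perp\|^2.$$
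It follows that $\|W\|\lesssim\mu$ and
$$\|W\|^2+\|\nabla W\|_F^2\lesssim\sum_{i\in J}\langle u_i,m\rangle^2+\frac{\mu^2}t\big(\ell+\mu^2+|J|\ell\big).\tag{5}$$
Both bounds also hold when $|J|>n_0$, because then $W=m$.

By (3), the right-hand integrand in (4) is at most a constant times $\Lambda^2$ times the sum of the right side of (5) and $\mu^2\ell\sum_i\pi_i/t$. Taking expectations with (2) gives the first two terms of (1).

Off the event, the integrand is $\lesssim\Lambda^2N\mu^2(1+\|z\|^4/t^2)$. By Cauchy–Schwarz, this part contributes $\lesssim\Lambda^2\mu^2N^{-9}$. ∎

### B. Main Statement

Put $k=c_0$ and $k_1=\lfloor k/2\rfloor$. Choose distinct nodes $j_1,\dots,j_k$ and signs $\sigma_1,\dots,\sigma_k$ uniformly at random. Let $S=\{j_1,\dots,j_k\}$ and
$$v=k^{-1/2}\sum_{a\le k}\sigma_ae_{j_a},\qquad x=k_1^{-1/2}\sum_{a\le k_1}\sigma_ae_{j_a}.$$
For $a>k_1$, entry $j_a$ of $h(C)x$ equals $\sigma_a\Delta\sqrt{k_1}/k$, where $\Delta=h(1+\beta)-h(1)$.

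We show that every guess of such a sign $\sigma_a$ fails with probability at least $1/4$. Comparing the $\ell_1$ and $\ell_2$ norms on these $k-k_1$ entries then gives
$$\mathbb E\|\Psi-h(C)x\|\ge\frac{|\Delta|\sqrt{k_1(k-k_1)}}{4k}\ge\frac{|\Delta|}9$$
on average over $(v,x)$, which proves the theorem.

Fix $a>k_1$ and write $j=j_a$. Reveal the thresholds, the nodes $j_1,\dots,j_k$, the other signs, and all records except $z_j$. This information is independent of $\sigma_a$. Given it and $\sigma_a$, Gaussian regression yields
$$z_j\sim\mathcal N\big(\sigma_a\gamma w,(1+\gamma)I\big),\qquad w=\sum_{b\ne a}\sigma_bz_{j_b},\qquad\gamma=\frac{\beta/k}{1+\beta(k-1)/k}.$$
The remaining entries of $\bar C$ form the experiment of Lemma 2, with
$$z=\frac{z_j}{\sqrt{1+\gamma}},\qquad m=\frac{\gamma w}{\sqrt{1+\gamma}},\qquad u_i=\sqrt{\frac{1+\gamma}t}\,z_i,\qquad\tau_i=\tau_{ij}.$$
It suffices to prove that $\mathbb E\,\mathrm{TV}\le1/2$.

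If $t\le\ell^4t_d$, reveal $z$ itself. Then $\mathrm{TV}\le\mu$ and $\mathbb E\mu^2\le2\beta^2t/k\le2\kappa^2$, which is enough.

Otherwise, $t>\ell^4$ and $t_d=t/k+d+dt/N$, so $\beta\le\ell^{-2}\min\{1,k/\sqrt t\}$. Apply (F1) to sets of nodes and to the pairs $(z_i,w/\sqrt k)$. With probability $1-o(1)$, assumption 1 holds with $n_0$ a small multiple of $t/\ell$, every $\|u_i\|^2$ is at most $1+1/\ell$, and
$$\mu^2\le\frac{3\beta^2t}k,\qquad\langle u_i,m\rangle^2\lesssim\beta^2\Big(\frac\ell k+\frac t{k^2}\mathbf 1\{i\in S\}\Big).$$
Thus all assumptions of Lemma 2 hold.

The nodes of $S$ are uniform and independent of the thresholds. By (F2),
$$\mathbb E\sum_{i\ne j}q_i\lesssim d,\qquad\mathbb E\sum_{i\in S\setminus\{j\}}q_i\lesssim\frac{kd}N.$$
Substituting in (1) gives
$$\mathbb E\,\mathrm{TV}^2\lesssim\frac{\ell^4\beta^2}k\Big(d+\frac{dt}N+\frac tk\Big)+o(1)\le\kappa^2+o(1).$$
The implied constant does not depend on $\kappa$, so a small $\kappa$ completes the proof. ∎

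## Appendix C. Proof of Theorem 2

Let $s=rc_0$. The matrix $C-I$ is supported on $S\times S$ for a set $S$ of at most $s$ nodes. By Lemma 1, it suffices to bound $\|C'-C\|$. If $t_d\le As\ell$, take $C'=I$. Assume from now on that $t_d>As\ell$.

**Hubs.** Suppose that $d\ge\max\{t/c_0,dt/N\}$, so that $\min\{d,t\}\ge t_d/3$. The degree is at most twice the number of hubs, hence at most $d$.

For each set $T$ of $2s$ nodes, let $F$ be the set of hubs outside $T$. Then $t_d\lesssim|F|\le t$. From $\bar C$ we can compute
$$\Sigma_T=\frac t{|F|}\hat C_{TF}\hat C_{FF}^{-1}\hat C_{FT}.$$
Up to the factor $1/|F|$, this is the Gram matrix of the records in $T$ after projection onto the span of the records in $F$. If $T\supseteq S$, these two groups of records are independent. In that case, $\Sigma_T$ is a sample covariance of $|F|$ samples from $\mathcal N(0,C_{TT})$.

By (F1), $\|\Sigma_T-C_{TT}\|\le\eta$ for all $T\supseteq S$, with $\eta\asymp\sqrt{s\ell/t_d}$. Return any $C'\in\mathcal C$ that satisfies the same inequalities for all $T$ containing its own spike support. A set $T$ containing both supports gives $\|C'-C\|\le2\eta$.

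**Thresholding with sampling.** Otherwise, $\max\{t/c_0,dt/N\}\ge t_d/3$. Put $p=d/(2N)$ and $\rho=A\sqrt{\ell/t}$. By (F1), the degree is at most $d$, and all entries of $\hat C-C$ are smaller than $\rho$ in magnitude.

Let $\check C$ keep only the diagonal and the entries of magnitude at least $\rho$. Let $\tilde C$ also include the sampled small entries, divided by $p$.

Consider flat vectors $u,u'$ of sizes $a,b$ with $1/p\le a\le b\le2s$. Given the samples, $u^\top(\tilde C-\hat C)u'$ is a sum of independent centered variables. Each is bounded by $2\rho/(p\sqrt{ab})$, and their total variance is at most $2\rho^2/p$. Bernstein's inequality and a union bound over the at most $(2N)^{2b}$ pairs give
$$|u^\top(\tilde C-\hat C)u'|\lesssim\rho\sqrt{\frac{b\ell}p}+\frac{\rho\ell}p\sqrt{\frac ba}\lesssim\rho\ell\sqrt{\frac sp}.$$
With (F1), the true covariance therefore satisfies
$$\max_{i,j}|c_{ij}-\check c_{ij}|\le2\rho,\qquad|u^\top(\tilde C-C)u'|\le\eta:=A\rho\ell\sqrt{s/p}$$
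for all these pairs. Return any $C'\in\mathcal C$ with the same properties.

The difference $E=C'-C$ is supported on $2s$ nodes and has entries bounded by $4\rho$. Hence $\|E\|\le8s\rho$. Moreover, $|u^\top Eu'|\lesssim\eta$ for all flat vectors of sizes $a\le b\le2s$. For $a\ge1/p$ this follows from the constraints, and for $a<1/p$ it follows from the bound $4\rho\sqrt{ab}$.

A unit vector with sorted magnitudes $y_1\ge y_2\ge\cdots$ is a combination of flat vectors on its support, with coefficients summing to
$$\sum_a(y_a-y_{a+1})\sqrt a=\sum_ay_a(\sqrt a-\sqrt{a-1})\le\sqrt{2\ell}.$$
Thus $\|E\|\lesssim\min\{s\rho,\ell\eta\}\lesssim\ell^{5/2}\mathcal E_d$. ∎

## Appendix D. Proof of Theorem 3

### A. Unique Completion

**Lemma 3.** *Let $G$ be a graph on $n$ nodes with a loop at each node. Suppose that its nodes split into nonempty classes $V_1,\dots,V_t$ such that every induced graph $G[V_a]$ and every bipartite graph $G[V_a,V_b]$ is connected. For $Z\in\mathbb R^{n\times t}$ with rows $z_i$, let $f(Z)=(\langle z_i,z_j\rangle)_{ij\in G}$. Then, for almost every $Z$, the equality $f(Z')=f(Z)$ implies $Z'Z'^\top=ZZ^\top$.*

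*Proof.* Below, "generic" means outside a proper algebraic subset. Let $Z_0$ have rows $z_i=e_a$ for $i\in V_a$.

A matrix $Y\in\ker df_{Z_0}$ satisfies $y_{ia}=0$ for $i\in V_a$, because of the loops. It also satisfies $y_{ib}+y_{ja}=0$ along every edge between $i\in V_a$ and $j\in V_b$. By connectivity, the kernel has dimension $\binom t2$.

At every $Z$ of rank $t$, the kernel contains $\{ZB:B^\top=-B\}$, which has that dimension. Hence $df$ has maximal rank at $Z_0$, and for generic $Z$ its kernel is exactly this space.

The annihilator of the image of $df_Z$ consists of the *stresses* of $Z$, that is, the symmetric matrices $\Omega$ supported on $G$ with $\Omega Z=0$. The direct sum of the Laplacians of the $G[V_a]$ is a stress of $Z_0$ of rank $n-t$. Since $df$ has maximal rank at $Z_0$, Cramer's rule extends this stress to a rational family $\Omega(Z)$. For generic $Z$, the stress $\Omega(Z)$ thus has rank $n-t$, and its kernel is the column space of $Z$.

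For generic $Z$, the point $f(Z)$ is a smooth point of the complex Zariski closure of the image of $f$, and the tangent space there is the image of $df_Z$. If $f(Z')=f(Z)$, then the image of $df_{Z'}$ lies in this tangent space. Therefore $\Omega(Z)Z'=0$, and so $Z'=ZR$ for some $R$.

Finally, $f(ZR)=f(Z)$ says that $Z(RR^\top-I)\in\ker df_Z$. The symmetric matrix $RR^\top-I$ is then skew-symmetric, hence zero. ∎

### B. Main Statement

Let $p=d/(N-1)$. The records outside the spike support $S$ are independent standard Gaussian vectors. Split these nodes into $t$ nearly equal classes. Let $U,U'$ be either two classes or the two halves of one class. Their sizes are $\gtrsim N/t\ge A\ell/p$. We show that the retained bipartite graph on $U,U'$ is connected.

Call a set of records *regular* if their squared norms are at least $t(1-1/\ell)$ and their pairwise cosines are at most $1/(400\ell)$ in magnitude. Since $t\ge A\ell^3$, (F1) shows that the records outside $S$ are regular with probability $1-O(1/N)$.

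Fix $F\subseteq U$ and condition on regular records for $F$. For a node of $U'$, let $E_i$ be the event that it is adjacent to $i\in F$. By (F2), $p_i=\mathbb P(E_i)\ge\kappa p$. Gaussian hypercontractivity [27, Ch. 11] states that events depending on two $\varrho$-correlated Gaussians satisfy
$$\mathbb P(E_i\cap E_{i'})\le(p_ip_{i'})^{1/(1+|\varrho|)}.$$
By regularity, this is at most $1.01\,p_ip_{i'}$. The second moment inequality then gives
$$\mathbb P\Big(\bigcup_{i\in F}E_i\Big)\ge\frac{\kappa p|F|}{1+1.01\,\kappa p|F|}.$$

These events are conditionally independent across $U'$. Let $k_0=\lceil100/(\kappa p)\rceil$. For large $A$ and $|F|\le k_0$, Chernoff's bound shows that $F$ has at least $2|F|$ neighbors, and more than $|U'|/2$ neighbors if $|F|=k_0$. The failure probability is at most $N^{-6|F|}$. We take a union bound over $F$, over both sides, and over all pairs $U,U'$.

The larger side of a connected component must then have more than $k_0$ nodes. The component therefore contains more than half of the other side, which exceeds $k_0$ nodes, and hence more than half of both sides. So there is only one component.

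There are finitely many graphs, and the records have a density. Almost surely, they avoid the exceptional sets of Lemma 3 for all graphs at once, including the graph that they select. Thus any completion has, after an orthogonal transformation, the true records outside $S$.

By (F1), (F2) and Chernoff's bound, each node of $S$ has at least $t$ neighbors outside $S$. Their records span $\mathbb R^t$ almost surely, so the remaining records are determined as well.

For the error bound, apply the hub estimator of Appendix C with $\Sigma_T=\hat C_{TT}$ and $t$ in place of $t_d$. If $t\le As\ell$, return $I$. ∎

## Appendix E. Proof of Theorem 4

### A. Reduction to the Sphere

Lowering $\tau$ only adds information, so assume that $d=t^{1-\epsilon}$. By (F2), $1.7\ell\le\tau^2\le2.1\ell$.

Put $k=c_0$ and $\beta=\kappa\min\{1,k\sqrt{\ell/t}\}$. Call nodes $1,\dots,k$ the *roots*. Let $v$ be their normalized indicator, and let $x$ be the normalized indicator of the first $\lfloor k/2\rfloor$ roots. Obtain $v'$ from $v$ by negating the other roots. Then $C=I+\beta vv^\top$ and $C'=I+\beta v'v'^\top$ satisfy $\|Cx-C'x\|\ge0.9\beta$.

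Covariances between distinct roots have magnitude at most $\kappa\sqrt{\ell/t}$. By Bernstein's inequality, an edge between two roots survives with probability at most $t^2N^{-\Omega(1)}=o(1)$.

Write $z_i=\sqrt\beta\,v_ig+\xi_i$, with independent standard Gaussian vectors $g,\xi_i$. The joint law of $g$ and the norms $\|z_i\|$ is the same for $v$ and $v'$, and we condition on them. With probability $1-o(1)$, we have $\|g\|^2\le2t$ and $\|z_i\|^2\le t(1+1/\ell)$ for all $i$.

The directions $\theta_i=z_i/\|z_i\|$ are now independent, and they are uniform except at the roots. A root has density proportional to $\exp(\sqrt\beta\,v_i\|z_i\|\langle g,\theta\rangle)$. For small $\kappa$, this density lies in $[e^{-t/512},e^{t/512}]$.

Put $\alpha=\tau/(\sqrt t(1+1/\ell))$. Let $G$ be the graph that joins the pairs with $|\langle\theta_i,\theta_j\rangle|\ge\alpha$, other than pairs of roots, and has these inner products as weights. The norms and $G$ determine $\bar C$ with probability $1-o(1)$. It suffices to show that the law of $G$ is within $o(1)$ of a law that does not depend on the root densities.

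Let $\mathcal K(\theta)=\{y:|\langle y,\theta\rangle|\ge\alpha\}$, and let $|\cdot|$ denote uniform measure on the sphere. Put $p_0=|\mathcal K(\theta)|$ and $D=Np_0$. By (F2),
$$D\asymp t^{1-\epsilon},\qquad1.6\ell\le t\alpha^2\le3\ell.$$
A point $y\in\mathcal K(\theta)\cap\mathcal K(\theta')$ satisfies $|\langle y,\theta\pm\theta'\rangle|\ge2\alpha$ for one choice of sign. Hence (F3) gives
$$|\mathcal K(\theta)\cap\mathcal K(\theta')|\le4N^{-6/5}\qquad\text{if }|\langle\theta,\theta'\rangle|\le1/3.\tag{6}$$
Set $L=\lceil12/\epsilon\rceil+2$ and $n_*=t^{L+1}$. We choose $A$ so that $N\ge n_*^{25}$.

### B. Replacing the Neighborhood by a Forest

Explore $G$ from the roots in breadth-first order. When a node is processed, its undiscovered neighbors become its children. We process the nodes of depth less than $L$ and call them *internal*. Nodes of depth $L$ are *leaves*, and nodes that are never discovered are *outer*. At each step, the undiscovered directions are independent and uniform outside the sets $\mathcal K(\theta_u)$ of the processed nodes.

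In the *ideal exploration*, each undiscovered node becomes a child of the current node $u$ with probability $p_0$, and it then receives a uniform direction in $\mathcal K(\theta_u)$. The outer directions are drawn at the end as above. The labeled, weighted forest is now independent of the root directions. Given the forest, a child with weight $\rho$ has direction
$$\rho\,\theta_u+\sqrt{1-\rho^2}\,\omega,\qquad\omega\text{ uniform on the unit sphere of }\theta_u^\perp.\tag{7}$$

With probability $1-o(1)$, the ideal exploration has two properties.

- **(a)** Every node has at most $2D$ children, and all weights have magnitude at most $2\alpha$. In particular, the forest has at most $n_*$ nodes.
- **(b)** Distinct roots have inner products of magnitude at most $1/3$. All other pairs of forest nodes that are not forest edges have inner products of magnitude below $\alpha$.

To verify this, consider the first violation. Property (a) follows from Chernoff's bound and (F3). The claim about roots follows from (F3) and the density bound. In (7), the first term contributes at most $2\alpha/3$ to the inner product with any earlier node other than $u$. The second term contributes $\alpha/3$ or more with probability at most $2N^{-1/12}$, and $n_*^2N^{-1/12}\to0$.

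While (a) and (b) hold, (6) shows that one true step and one ideal step differ in total variation by $\lesssim Nn_*(N^{-6/5}+p_0^2)$. Summing over at most $n_*$ steps gives $o(1)$, so we may use the ideal exploration.

On (b), the graph $G$ is a function of the weighted forest and the directions of the leaves and outer nodes. Call these data the *view*. From now on, fix a weighted forest satisfying (a). We do not condition on (b).

### C. Removing the Constraints on the Outer Nodes

We remove the conditions $y\notin\mathcal K(\theta_u)$ on the outer nodes, one internal node $u$ at a time. Condition on all forest directions except $\theta_u$. Let $\pi$ be the uniform law conditioned on the other constraints still in force. Its density is at most 2.

By rotation invariance, $\theta_u$ is uniform on the subsphere fixed by its inner products with its at most $2D+1$ forest neighbors. If $u$ is a root, this law is tilted by a density bounded by $e^{t/256}$.

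By (F1) and (7), the neighbors have Gram matrix $\succeq I/3$ except with probability $e^{-\Omega(t)}$. The center of the subsphere then has squared norm at most $12(2D+1)\alpha^2=o(1)$. By (F3), two conditionally independent copies $\theta,\theta'$ of $\theta_u$ satisfy
$$\mathbb P\big(|\langle\theta,\theta'\rangle|>1/3\big)\le2e^{t/128}e^{-t/64}=2e^{-t/128}.$$

Write $\mathcal K=\mathcal K(\theta)$ and $\mathcal K'=\mathcal K(\theta')$, and let $N'\le N$ be the number of outer nodes. The chi-square divergence between their laws before and after the removal satisfies
$$1+\chi^2=\mathbb E\left[\frac{1-\pi(\mathcal K)-\pi(\mathcal K')+\pi(\mathcal K\cap\mathcal K')}{(1-\pi(\mathcal K))(1-\pi(\mathcal K'))}\right]^{N'}\le\mathbb E\,e^{4N|\mathcal K\cap\mathcal K'|}.$$
By (6), this is at most $e^{16N^{-1/5}}+2e^{4D-t/128}$.

Since $D=o(t)$, each removal changes the law of the view by $\lesssim N^{-1/10}+e^{-\Omega(t)}$. After at most $n_*$ removals, at a total cost of $o(1)$, the outer directions are uniform and independent of everything else.

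### D. The Leaves Forget the Roots

The trees are independent, so consider one tree and first give it a uniform root. Let $O_u$ be the leaf directions below $u$, and let $w$ be the parent of $u$. Define the mutual informations
$$\mathsf I_u=\mathsf I(\theta_u;O_u),\qquad\mathsf J_u=\mathsf I(\theta_w;O_u).$$
Conditional independence of the subtrees gives
$$\mathsf I_w\le\sum_{u\text{ child of }w}\mathsf J_u.\tag{8}$$

**Contraction along an edge.** Let $\rho$ be the weight of $wu$, and put $n=\lfloor1/(16\alpha^2)\rfloor\asymp t/\ell$. Draw independent uniform vectors $y_1,\dots,y_n$, conditioned on their Gram matrix being $\succeq I/2$. Then draw $\theta_u$ uniformly among the unit vectors with $\langle y_a,\theta_u\rangle=\rho$ for all $a$. Such vectors exist because $2n\rho^2\le1/2$.

By rotation invariance, each pair $(y_a,\theta_u)$ has the law of $(\theta_w,\theta_u)$. Generate $O_u$ from $\theta_u$. Relative entropy with respect to a product measure is superadditive, and by (F1) the conditioning costs $e^{-\Omega(t)}$. Therefore
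$$n\,\mathsf J_u\le\mathsf I(y_1,\dots,y_n;O_u)+e^{-\Omega(t)}\le\mathsf I_u+e^{-\Omega(t)}.\tag{9}$$

**The last level.** If $u$ has depth $L-1$, then $\mathsf I_u$ can be infinite, so we bound $\mathsf J_u$ directly. Let $\delta_1$ and $\delta_2$ be the distances of $\theta_u$ and $\theta_w$ from the span of $O_u$.

Given $O_u$, the vector $\theta_u$ is uniform on a subsphere of radius $\delta_1$. Let $f_y$ be the resulting density of $\langle y,\theta_u\rangle$, and let $f$ be the density of one coordinate of a uniform unit vector. By Bayes' rule, $\theta_w$ has conditional density $y\mapsto f_y(\rho)/f(\rho)$. Moreover,
$$f_{\theta_w}(\rho)\le\frac{\sqrt t}{\delta_1\delta_2},\qquad f(\rho)\ge e^{-t\rho^2}\ge N^{-12}.$$

Write the parent and the children of $u$ in the form (7), with independent vectors $\omega$. A uniform unit vector in $\mathbb R^{t-1}$ has mean inverse squared distance $(t-3)/(t-3-m)\le2$ from a subspace of dimension $m\le2D$. This gives $\mathbb E\delta_2^{-2}\le3$.

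Let $\Gamma$ be the Gram matrix of the children's vectors $\omega$. The same formula and sign symmetry give $\mathbb E\Gamma^{-1}\preceq2I$. Let $b$ have entries $\rho_i/\sqrt{1-\rho_i^2}$, where $\rho_i$ are the children's weights. Then $\delta_1^{-2}=1+b^\top\Gamma^{-1}b$ and $\|b\|=o(1)$, so $\mathbb E\delta_1^{-2}\le2$. Jensen's inequality now yields $\mathsf J_u\le14\ell$.

**Conclusion.** For large $t$, we have $2D/n\le t^{-\epsilon/2}$. Iterating (8) and (9) gives
$$\mathsf I_{\rm root}\le(2D/n)^{L-2}\cdot28D\ell+e^{-\Omega(t)}\le t^{-4}.$$
By rotation invariance, every fixed root direction gives a leaf law at relative entropy exactly $\mathsf I_{\rm root}$ from the leaf law with a uniform root. By Pinsker's inequality, any root density therefore changes the leaf law by at most $t^{-2}$ in total variation.

Summing over the $k\le t$ trees gives $o(1)$. Hence the view, and with it $G$, has asymptotically the same law under $C$ and $C'$. ∎
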